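\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Exact Concurrent Regenerating Codes:\\ Where the Cut-Set Bound Can Be Met}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A concurrent regenerating code stores a file of size $B$ on $n$ nodes of size $\alpha$, so that any $k$ nodes recover the file and any $t$ nodes can be rebuilt together by downloading $\beta$ from each of any $d$ others. Zhang \textit{et al.} derived the cut-set tradeoff of this model, which describes functional repair. This paper asks which points of that curve survive under exact repair, for all $2\le t<k\le d\le n-t$, with nonlinear codes and limits of codes allowed. We prove that they form one interval that starts at the minimal storage point, together with the minimal bandwidth cooperative point when $k\equiv1\pmod t$. With $q=(d-k+t)/t$, the interval is $q\le\alpha/\beta\le q+1/\ell$, where
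\[
1+q+\dots+q^{k-t-1}\le\ell\le1+q+\dots+q^{\min(d,k+4t)-2}.
\]
Thus it always has positive length, and for fixed $t$ and fixed $d-k>0$ this length is $\Theta(q^{-k})$. The exact value of $\ell$ is left open.

The codes built for this purpose also cover the region away from the curve. For $\alpha\ge q\beta$, we show that the least value of $(d+t)\alpha-B$ under exact repair is $t\alpha^2/\beta$, up to a relative error of at most $2t\alpha/(d\beta)$.
\end{abstract}

\section{Introduction}\label{sec:intro}
An erasure coded storage system spends much of its network traffic on replacing lost nodes. Dimakis \textit{et al.} \cite{dimakis} showed that this traffic can be traded against storage, and found the best tradeoff for one failure at a time. Their curve concerns \textit{functional} repair, where a newcomer may hold different data from the node it replaces. Deployed systems usually want \textit{exact} repair, which keeps the code and its systematic part fixed.

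Failures are also often handled in batches. In cooperative repair \cite{kermarrec,shumhu}, the $t$ newcomers download separately and then exchange data. In the CORE system \cite{core}, a single engine downloads from $d$ helpers and rebuilds all $t$ nodes. Zhang, Li, Hou, Shum and Li \cite{zhang} named the codes for the second mechanism concurrent regenerating codes, and obtained their cut-set bound and tradeoff curve. Rawat \textit{et al.} \cite{rawat} and Zorgui and Wang \cite{zw} studied the same model under the name of centralized multi-node repair.

Our knowledge of how much of this curve can be reached by exact repair is fragmentary. The minimal storage point can be reached \cite{cadambe,yebarg}. The minimal bandwidth point cannot be reached by linear codes, but a point obtained from cooperative codes lies on the curve when $k\equiv1\pmod t$ \cite{zw}. Two gaps remain.
\begin{enumerate}
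\item The impossibility theorem of \cite{zw} for interior points assumes $t\mid k$, $t\mid d$ and $k>2t$, and it leaves a portion next to the minimal storage point undecided.
\item Inside that portion, a code on the curve is known for $d=k$ and $n=k+t$ \cite{zwregion}. We know of no earlier one with $d>k$ and $k\ge t+2$.
\end{enumerate}

This paper treats all parameters with $2\le t<k\le d\le n-t$ and all codes. Put $q=(d-k+t)/t$ and $[p]_q=1+q+\dots+q^{p-1}$. Along the curve, the ratio $\alpha/\beta$ increases from the value $q$ at the minimal storage point. We prove that, apart from the cooperative point just mentioned, exact repair reaches the curve precisely when
\[
q\le\frac{\alpha}{\beta}\le q+\frac1\ell,\qquad\text{for a threshold $\ell$ with}\qquad[k-t]_q\le\ell\le[\min(d,k+4t)-1]_q .
\]
The two estimates are geometric sums whose lengths differ by less than $5t$, whatever $n$, $k$ and $d$ are. One comes from an explicit strengthening of the cut-set bound. The other comes from new codes, in which a helper serves all $t$ failures by sending one exterior product with a divided difference.

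Our second result describes the tradeoff away from the curve. For $\alpha\ge q\beta$, we determine the least redundancy $(d+t)\alpha-B$ up to a relative error of $2t\alpha/(d\beta)$. For fixed $t$, $d-k$ and $\alpha/\beta$, this gives the exact-repair tradeoff as $k\to\infty$, for any number of nodes.

Section \ref{sec:background} gives the model and the earlier results that we use. Section \ref{sec:main} proves the bounds and constructs the codes. Section \ref{sec:expansion} contains the second result and an application to adding nodes, and Section \ref{sec:conclusion} concludes. Table \ref{tab:notation} collects the notation.

\begin{table}[ht]\centering
\caption{Notation}\label{tab:notation}
\begin{tabular}{ll}
\hline
\textbf{Symbol}&\textbf{Meaning}\\
\hline
$n,\ k,\ d,\ t$&Numbers of nodes, of nodes read by a collector, of helpers, of failures.\\
$B,\ \alpha,\ \beta$&File size, node size, download from one helper.\\
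$m,\ r,\ c$&$m=k-t$, \ $r=d-k$, \ $c=d-k+t$.\\
$q,\ \lambda$&$q=c/t$, \ $\lambda=r/t=q-1$. These need not be integers.\\
$\eps$&$\alpha-q\beta$, which vanishes at the minimal storage point.\\
$[p]_x$&$1+x+\dots+x^{p-1}$, with $[0]_x=0$.\\
$W_i,\ S_j^T$&Content of node $i$, message of helper $j$ for the failed set $T$.\\
\hline
\end{tabular}
\end{table}

\section{Preliminary Background and Related Work}\label{sec:background}
\subsection{Exact Repair of a Single Failure}
For $t=1$, Shah \textit{et al.} \cite{shah} ruled out most interior points of the cut-set curve by examining the case of equality, and Tian \cite{tian433} showed that the gap can persist in the limit. The best known codes are the determinant and cascade codes of Elyasi and Mohajer \cite{determinant,cascade}. Duursma, Li and Wang \cite{moulin} obtained the same parameters from tensor and exterior algebras. One cascade code lies on the curve next to the minimal storage point, with $\beta/\eps=[k-1]_{d-k+1}$.

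These codes have recently been proved optimal among linear codes \cite{tianlinear}, and among all codes when $k=4$ \cite{mohajer} or $d=k$ \cite{tiandk}. We use the last result in Section \ref{sec:expansion} only.

\begin{lemma}[{\cite[Theorem 1]{tiandk}}]\label{lem:tian}
An exact-repair code for one failure with $N\ge2$ nodes, $k=d=N-1$, node size $\alpha'$ and download $\beta'$ satisfies $B\le(N-1)\alpha'$ and
\[
\binom{l+1}{2}B\le N\binom l2\alpha'+\binom N2\beta',\qquad l=1,\dots,N-1 .
\]
\end{lemma}

\subsection{Cooperative Repair of Multiple Failures}
Wang and Zhang \cite{wangzhang} constructed exact minimal bandwidth cooperative regenerating (MBCR) codes for all $k\le d\le n-t$. A central engine can simulate the exchange among the newcomers \cite{rawat}. These codes are therefore exact concurrent codes, with
\begin{equation}\label{eq:mbcr}
(\alpha,\beta,B)=\bigl(2d+t-1,\ 2t,\ k(2d+t-k)\bigr).
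\end{equation}
We call \eqref{eq:mbcr}, up to scaling, the MBCR point. It lies on the cut-set curve when $k\equiv1\pmod t$ \cite[Theorem 12]{zw}.

\subsection{Concurrent Repair}
Throughout, $2\le t<k\le d\le n-t$. An \textit{exact code} consists of a uniform file $F$ with $H(F)=B$ and functions $W_1,\dots,W_n$ of $F$ with $H(W_i)\le\alpha$, any $k$ of which determine $F$. For every set $T$ of $t$ nodes and every set of $d$ other nodes, each of these $d$ helpers computes a message of entropy at most $\beta$ from its own content, and the messages determine $W_T=(W_i)_{i\in T}$. No linearity is assumed, and messages may depend on the helper set.

Let $\R$ be the closure of the set of pairs $(\alpha/B,\beta/B)$ of exact codes. It is convex, by space sharing. A point is \textit{attainable} if it lies in $\R$.

The main theorem of \cite{zhang}, see also \cite{rawat,zw}, is the cut-set bound
\begin{equation}\label{eq:cutset}
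B\le\min_{\mathbf u}\sum_i\min\Bigl(u_i\alpha,\bigl(d-\sum_{j<i}u_j\bigr)\beta\Bigr),
\end{equation}
where $\mathbf u$ runs over the compositions of $k$ with parts at most $t$. The \textit{cut-set curve} is the set of coordinatewise minimal pairs $(\alpha/B,\beta/B)$ that satisfy \eqref{eq:cutset}. The minimization was carried out in \cite{zhang} and completed in \cite{zw}.

\begin{lemma}[{\cite{zhang}, \cite[Theorems 2 and 3]{zw}}]\label{lem:curve}
For integers $1\le j<k/t$, put
\[
C_j=(k-jt)\alpha+\sum_{i=1}^j(d-k+it)\beta .
\]
The bound \eqref{eq:cutset} implies $B\le k\alpha$ and $B\le C_j$ for all $j$. Every point of the cut-set curve has $B=C_j$ for some $j$.
\end{lemma}

The first segment of the curve lies on the line $B=C_1$, where $C_1=m\alpha+c\beta=k\alpha-t\eps$. It starts at the minimal storage point $\eps=0$. The optimal code of \cite{zwregion}, for $d=k=n-t$, lies on this segment and has $\beta/\eps=k+t-2$. Other work on the model includes an outer bound for linear codes \cite{zwouter} and the multiple repair of determinant codes, which have $d=k$ \cite{detmulti}.

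\section{Exact Concurrent Regenerating Codes}\label{sec:main}
The purpose of this section is to prove the following theorem.

\begin{theorem}\label{thm:main}
Let $2\le t<k\le d\le n-t$. There is a real number $\ell=\ell(n,k,d,t)$ with
\[
[k-t]_q\le\ell\le[\min(d,k+4t)-1]_q
\]
such that a point of the cut-set curve is attainable if and only if
\begin{enumerate}
\item[(i)] $q\le\alpha/\beta\le q+1/\ell$, or
\item[(ii)] $k\equiv1\pmod t$ and the point is the MBCR point.
\end{enumerate}
\end{theorem}

For the converse we keep only $d+t=k+c$ nodes. The helpers of $T$ are then all the remaining nodes, and we write $S_A^T=(S_j^T)_{j\in A}$. As in \cite{tian433}, we stack independent copies of the code, one for each permutation of the nodes. This scales $\alpha$, $\beta$ and $B$ by a common factor. It makes the joint law of all contents and messages invariant under node permutations, up to relabeling of alphabets. We assume this symmetry in the next two subsections.

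\subsection{A Refined Cut-set Bound Analysis}
\begin{theorem}\label{thm:first}
Every exact code satisfies
\begin{equation}\label{eq:refined}
B\le m\alpha+c\beta-\frac{[m]_q\,\eps-\beta}{(m+1)[m]_c}.
\end{equation}
In particular, an attainable point with $B=C_1$ has $\beta\ge[k-t]_q\,\eps$.
\end{theorem}

The proof follows the information that a helper must include in its message for \textit{every} failed set inside a given set $I$. When $B=C_1$, deleting one node from $I$ multiplies this amount by at least $q$ and adds $\eps$. We isolate this information by conditional copies \cite{zhangyeung}, which Tian \cite{tiandk} applied to exact repair. The induction step extends to $t$ failures, and iterates, an estimate that Mohajer \cite[Section V]{mohajer} used for $t=1$ and $k=4$.

\begin{proof}
Let $\Delta=m\alpha+c\beta-B\ge0$. Partition the nodes into sets $T$, $U$, $A$ of sizes $t$, $m$, $c$. The pair $(W_U,S_A^T)$ determines $W_T$, and hence $F$. So $H(W_i\mid W_{U\setminus i},S_A^T)\ge\alpha-\Delta$ for $i\in U$. This gives $H(W_i)\ge\alpha-\Delta$ and $I(W_i;W_{U\setminus i},S_A^T)\le\Delta$. Since $S_i^T$ is a function of $W_i$, and $(S_i^T,W_{U\setminus i},S_A^T)$ determines $W_T$, we obtain, with $J=T\cup U$,
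\begin{equation}\label{eq:markov}
I(W_i;W_{J\setminus i},S_A^T\mid S_i^T)\le\Delta .
\end{equation}

We claim that for $0\le p\le m$, every node $j$ and every set $I$ of $k-p$ other nodes, there is a finite random variable $Z_j$, jointly distributed with $W_j$, such that
\begin{align}
I(W_j;Z_j)&\ge[p]_q\,\eps-p[p]_c\Delta,\label{eq:large}\\
I(W_j;Z_j\mid S_j^T)&\le[p]_c\Delta\qquad\text{for every $t$-set }T\subseteq I.\label{eq:common}
\end{align}
For $p=0$ take a constant. Suppose that the claim holds for some $p<m$. By symmetry, it is enough to prove it for $p+1$ for a single node and a single set.

Fix $I\subseteq J$ with $|I|=k-p$ and $|J|=k$, and let $A$ be the complement of $J$. For each $j\in A$, draw the variable $Z_j$ belonging to $(j,I)$ from its conditional law given $W_j$. Make these draws independently given $F$. For $i\in I$ put $Y_i=(W_{J\setminus i},Z_A)$.

Let $T\subseteq I\setminus i$ be a $t$-set. The conditional independence of the draws gives
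\[
I(F;Z_A\mid S_A^T)\le\sum_{j\in A}\bigl(H(Z_j\mid S_j^T)-H(Z_j\mid W_j)\bigr)\le c[p]_c\Delta .
\]
Therefore, by the chain rule and \eqref{eq:markov},
\begin{equation}\label{eq:step}
I(W_i;Y_i\mid S_i^T)\le I(W_i;W_{J\setminus i},S_A^T\mid S_i^T)+I(F;Z_A\mid S_A^T)\le[p+1]_c\Delta .
\end{equation}

Next fix a $t$-set $T_0\subseteq I$. The chain rule and the repair of $T_0$ give
\[
\sum_{i\in T_0}H(W_i\mid Y_i)\le H(W_{T_0}\mid W_{J\setminus T_0},Z_A)\le\sum_{j\in A}H(S_j^{T_0}\mid Z_j).
\]
By \eqref{eq:large} and \eqref{eq:common}, each of the $c$ terms on the right satisfies
\[
H(S_j^{T_0}\mid Z_j)=H(S_j^{T_0})-I(W_j;Z_j)+I(W_j;Z_j\mid S_j^{T_0})\le\beta-[p]_q\,\eps+(p+1)[p]_c\Delta .
\]
Hence one of the $t$ nodes $i\in T_0$ has
\[
I(W_i;Y_i)\ge\alpha-\Delta-q\bigl(\beta-[p]_q\,\eps+(p+1)[p]_c\Delta\bigr)\ge[p+1]_q\,\eps-(p+1)[p+1]_c\Delta,
\]
where we used $q\le c$. Together with \eqref{eq:step}, this shows that $Y_i$ satisfies the claim for $(i,I\setminus i)$ and $p+1$.

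Finally take $p=m$, so that $T=I$ is allowed in \eqref{eq:common}. Then $I(W_j;Z_j)\le\beta+[m]_c\Delta$. With \eqref{eq:large}, this yields $[m]_q\eps-\beta\le(m+1)[m]_c\Delta$, which is \eqref{eq:refined}. The inequality is linear, so it holds on all of $\R$.
\end{proof}

\subsection{The Remaining Segments}
On the other segments we examine the case of equality, in the spirit of \cite{shah,zw}. No divisibility assumption is needed.

\begin{theorem}\label{thm:other}
If an attainable point has $B=C_j$ with $2\le j<k/t$, then $k=jt+1$ and the point is the MBCR point.
\end{theorem}

\begin{proof}
Normalize $B=1$ and take symmetric codes that converge to the point. Along a subsequence, all normalized joint entropies of the file, contents and messages converge. The limit, again written $H$, is symmetric and obeys the Shannon inequalities and the code constraints. We use only these properties. The words ``determines'' and ``independent'' refer to the corresponding identities for $H$. Note that $\beta>0$ by \eqref{eq:cutset}.

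Put $u=k-jt\ge1$. For $|X|=s$ and $l\notin X$, let $f(s)=H(W_X)$ and $\delta_s=I(W_l;W_X)=f(1)+f(s)-f(s+1)$. If the nodes are partitioned into $I$, $T$, $A$ with $|I|=s$ and $|T|=t$, then
\begin{equation}\label{eq:chain}
f(s+t)-f(s)=H(W_T\mid W_I)\le H(S_A^T\mid W_I)\le(d-s)\beta .
\end{equation}
The bound $B\le C_j$ is the sum of $f(u)\le u\alpha$ and of \eqref{eq:chain} for $s=u,u+t,\dots,k-t$. All of these are therefore equalities. Thus $f(1)=\alpha$, any $u$ nodes are independent, and the following hold.
\begin{enumerate}
\item[(a)] If $|I|\in\{u,u+t\}$, the messages $S_l^T$, $l\in A$, have entropy $\beta$, and they and $W_I$ are mutually independent.
\item[(b)] If $T\subseteq X$, $l\notin X$ and $|X|\ge u+t$, then $W_X$ determines $S_l^T$.
\item[(c)] If $T\subseteq X$, $l\notin X$ and $|X|=u+t-1$, then $I(W_l;W_X\mid S_l^T)=0$.
\end{enumerate}
Here (a) is equality in the second inequality of \eqref{eq:chain}, and (b) follows from equality in the first one at $s=u$. For (c), apply (a) to $I=(X\setminus T)\cup\{l\}$. It shows that $W_l$ is independent of $(W_{X\setminus T},S_A^T)$, and this pair together with $S_l^T$ determines $W_X$.

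Let $T$ and $T''$ be disjoint $t$-sets that avoid $l$. Choose $I\supseteq T''$ of size $u+t$, avoiding $T$ and $l$. By (b), $W_I$ determines $S_l^{T''}$. So (a) gives
\begin{equation}\label{eq:disjoint}
H(S_l^T,S_l^{T''})=2\beta .
\end{equation}
One can pass from $T$ to $T''$ by $t$ exchanges of one element. The chain rule and symmetry now give
\begin{equation}\label{eq:swap}
H(S_l^{T'}\mid S_l^T)\ge\beta/t\qquad\text{whenever }|T\cap T'|=t-1,\ l\notin T\cup T'.
\end{equation}

A set of $u+2t-1$ nodes that contains $T\cup T''$ and avoids $l$ determines both messages in \eqref{eq:disjoint}, by (b). Thus $\delta_{u+2t-1}\ge2\beta$. Subtracting the equality \eqref{eq:chain} at $s=u+t$ from the inequality at $s=u+t-1$ gives $\delta_{u+2t-1}-\delta_{u+t-1}\le\beta$. Hence $\delta_{u+t-1}\ge\beta$. In the situation of (c), however, $\delta_{u+t-1}=I(S_l^T;W_X)\le\beta$. So $\delta_{u+t-1}=\beta$, and $W_X$ determines $S_l^T$ for every $t$-set $T\subseteq X$.

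If $u\ge2$, such an $X$ contains sets $T$, $T'$ as in \eqref{eq:swap}. Then $H(S_l^{T'}\mid S_l^T)\le I(W_l;W_X\mid S_l^T)=0$, a contradiction. We conclude that $u=1$ and $\delta_t=\beta$.

It remains to find $\alpha$. Fix a $t$-set $T$ and distinct nodes $i,l\notin T$, and let $A$ consist of all other nodes. For each $a\in A$ there is a set $I\supseteq\{i,l\}$ of size $t+1$ that avoids $T$ and $a$. By (a), $S_a^T$ is independent of $(W_i,W_l,S_{A\setminus a}^T)$. Since this holds for every $a$, the tuple $S_A^T$ is independent of $(W_i,W_l)$. The repair of $T$ then gives $I(W_l;W_T\mid W_i,S_l^T)=0$.

Let $T'$ arise from $T$ by replacing one element with $i$. The message $S_l^{T'}$ is determined by $W_l$, and by (b) also by $(W_T,W_i)$. It is therefore determined by $(W_i,S_l^T)$. For $X\subset T$ with $|X|=s<t$, we get
\[
\delta_{s+1}-\delta_s=I(W_l;W_i\mid W_X)\ge I(S_l^{T'};W_i\mid W_X,S_l^T)=H(S_l^{T'}\mid W_X,S_l^T)=H(S_l^{T'}\mid S_l^T)\ge\beta/t .
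\]
The last equality uses (c), which now reads $I(W_l;W_T\mid S_l^T)=0$. As $\delta_0=0$ and $\delta_t=\beta$, it follows that $\delta_s=s\beta/t$ for $0\le s\le t$. Consequently
\[
\alpha+(d-1)\beta=f(t+1)=(t+1)\alpha-(t+1)\beta/2 .
\]
Thus $\alpha/\beta=(2d+t-1)/(2t)$, and $B=C_j$ gives \eqref{eq:mbcr}.
\end{proof}

\subsection{A Simple Code Construction}\label{sec:simple}
Exterior powers of consecutive degrees, linked through parity checks, underlie the single-failure codes of \cite{determinant,cascade,moulin}, and we keep that architecture. There are two new ingredients. A whole failed set is represented by one vector, and the multiplicities of the exterior powers may grow at the fractional rate $\lambda$.

Let $x_1,\dots,x_n$ be distinct elements of a field $\F$. Write $P_N$ for the polynomials of degree less than $N$, and $\pi_X=\prod_{i\in X}(x-x_i)$. Let $E$ be the space of linear functionals on $P_{d+t-1}$ that vanish on $P_{t-1}$. It has dimension $d$. For each $t$-set $T$, the divided difference
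\[
\varphi_T(f)=\sum_{i\in T}\frac{f(x_i)}{\pi_T'(x_i)}
\]
is a nonzero element of $E$. Write $\Lambda^s=\Lambda^sE$, which is zero unless $0\le s\le d$. Contraction $\iota_f:\Lambda^s\to\Lambda^{s-1}$ by a polynomial $f\in P_{d+t-1}$ satisfies
\begin{equation}\label{eq:cartan}
\iota_f(\varphi\wedge\omega)+\varphi\wedge\iota_f\omega=\varphi(f)\,\omega\qquad(\varphi\in E).
\end{equation}

Choose vector spaces $G_0,\dots,G_{d+1}$ of dimensions $g_0,\dots,g_{d+1}$, and put
\[
M=\bigoplus_sG_s\otimes\Lambda^s,\qquad M'=\bigoplus_sG_s\otimes\Lambda^{s-1}.
\]
For $0\le a<t$ and each $s$, choose a linear map $\Gamma_a:P_d\otimes G_s\to\bigoplus_{s'>s}G_{s'}\otimes\Lambda^{s'-s-1}$. For $f\in P_d$, $z\in G_s$ and any form $\omega$, define
\[
\Phi_a(f\otimes z\otimes\omega)=z\otimes\iota_{x^af}\,\omega,\qquad\Gamma_a(f\otimes z\otimes\omega)=\Gamma_a(f\otimes z)\wedge\omega .
\]
Both operators send $P_d\otimes M$ to $M'$. Write $\Gamma=(\Gamma_a)_{a<t}$ and
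\[
\Theta=(\Phi_a+\Gamma_a)_{a<t}:P_d\otimes M\longrightarrow\F^t\otimes M'.
\]
A file is an $M$-valued polynomial $p\in\ker\Theta$. Node $i$ stores $p(x_i)$. When $T$ fails, helper $j$ sends $\varphi_T\wedge p(x_j)$.

\begin{lemma}\label{lem:code}
The messages of any $d$ helpers determine $p(x_i)$ for all $i\in T$. Suppose in addition that
\begin{equation}\label{eq:inj}
\Theta\text{ is injective on }\pi_JP_r\otimes M\text{ for every set $J$ of $k$ nodes.}
\end{equation}
Then any $k$ nodes determine $p$. With $\psi_{s+1}=g_{s+1}-\lambda g_s$, the code has file size at least $B$, where
\begin{equation}\label{eq:params}
\alpha=\sum_sg_s\binom ds,\quad\beta=\sum_sg_s\binom{d-1}s,\quad\eps=\sum_{s\ge0}\binom{d-1}s\psi_{s+1},\quad k\alpha-B=t\sum_{s\ge0}\binom ds\psi_{s+1}.
\end{equation}
\end{lemma}

\begin{proof}
The engine interpolates the polynomial $\varphi_T\wedge p$ from its $d$ received values. By \eqref{eq:cartan} and $\Phi_a(p)=-\Gamma_a(p)$,
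\[
\sum_{i\in T}\frac{x_i^a\,p(x_i)}{\pi_T'(x_i)}=\Phi_a(\varphi_T\wedge p)-\varphi_T\wedge\Gamma_a(p),\qquad0\le a<t .
\]
Moving $\varphi_T$ past the coefficients of $\Gamma_a$ only changes the signs of those of odd degree. So the right side is a known linear function of $\varphi_T\wedge p$. These $t$ equations form an invertible Vandermonde system for the lost contents.

A file that vanishes at the nodes of $J$ lies in $\pi_JP_r\otimes M$, so it is zero under \eqref{eq:inj}. We have $\alpha=\dim M$, and $\dim(\varphi_T\wedge\Lambda^s)=\binom{d-1}s$ gives $\beta$. Pascal's rule gives $\eps$. Finally, $\dim\ker\Theta\ge B:=d\alpha-t\dim M'$, and $k\alpha-B=t\dim M'-r\alpha$ is the stated sum.
\end{proof}

\begin{theorem}\label{thm:simple}
Over every finite field with at least $n$ elements, and for every $\sigma=0,1,\dots,d$, there is an explicit exact code with the following parameters, up to a common factor, and with file size at least $B$:
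\[
\alpha=\sum_{s\ge\sigma}\lambda^{s-\sigma}\binom ds,\qquad\beta=\sum_{s\ge\sigma}\lambda^{s-\sigma}\binom{d-1}s,\qquad\eps=\binom{d-1}{\sigma-1},\qquad B=k\alpha-t\binom d{\sigma-1}.
\]
Here $0^0=1$. The code with $\sigma=0$ is at the minimal storage point. The code with $\sigma=1$ has $B=C_1$ and $\beta/\eps=[d-1]_q$.
\end{theorem}

\begin{proof}
Take $g_s=r^{s-\sigma}t^{d+1-s}$ for $s\ge\sigma$ and $g_s=0$ for $s<\sigma$. Then $rg_s=tg_{s+1}$ for $\sigma\le s\le d$. On $P_d\otimes G_s$, let $\Gamma$ extract the coefficients of $x^k,\dots,x^{d-1}$ and apply any fixed isomorphism $\F^r\otimes G_s\to\F^t\otimes G_{s+1}$. Since $\pi_J$ has degree $k$, this map is injective on $\pi_JP_r\otimes G_s$.

Let $p\in\pi_JP_r\otimes M$ be nonzero, and let $p_s$ be its nonzero component of largest index $s$. The component of $\Theta p$ in $\F^t\otimes G_{s+1}\otimes\Lambda^s$ is $\Gamma p_s\ne0$. This proves \eqref{eq:inj}. We have $\psi_{s+1}=0$ unless $s+1=\sigma$, so dividing \eqref{eq:params} by $g_\sigma$ gives the parameters. For $\sigma=1$ we get $\eps=1$ and $B=k\alpha-t=C_1$. The value of $\beta$ follows from
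\begin{equation}\label{eq:qint}
\sum_{s\ge1}\lambda^{s-1}\binom Ns=[N]_q,
\end{equation}
which is the binomial theorem for $q=1+\lambda$.
\end{proof}

\begin{example}
Let $d=k$ and $\sigma=1$. Then $(\alpha,\beta,B)=(k,\,k-1,\,k^2-t)$ for every $n\ge k+t$. This point has $\beta/\eps=k-1$. It lies further along the curve than the point of \cite{zwregion}, which has $\beta/\eps=k+t-2$ and was obtained for $n=k+t$.
\end{example}

\subsection{A Construction for Many Helpers}
When $d$ is much larger than $k$, the value $[d-1]_q$ is far from the bound $[k-t]_q$ of Theorem \ref{thm:first}. The loss occurs because the proof of \eqref{eq:inj} above made no use of the contractions $\Phi_a$. We now let them share the work.

\begin{theorem}\label{thm:many}
If $d>k+4t$, then over some finite field there is a linear exact code with $B=C_1$, $\eps>0$ and $\beta/\eps\le[k+4t-1]_q$.
\end{theorem}

\begin{proof}
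Here $r>4t$ and $\lambda>4$. We first choose the dimensions $g_s$, and then show that some $\Gamma$ satisfies \eqref{eq:inj}.

\textit{Step 1: the dimensions.} Put $\sigma=r+1-4t$ and $\chi(x)=\sum_{i\le4t}\binom rix^i$. Define rational numbers $\psi_s$ and $g_s$ by
\[
\sum_s\psi_sx^s=\frac{x^\sigma\chi(x)}{(1+x)^r},\qquad\sum_sg_sx^s=\frac{x^\sigma\chi(x)}{(1+x)^r(1-\lambda x)} .
\]
Then $\psi_{s+1}=g_{s+1}-\lambda g_s$, both sequences vanish below $\sigma$, and $\psi_\sigma=1$. We have
\[
\chi(x)(1+x)^{-r}=1-(1+x)^{-r}\sum_{i>4t}\binom rix^i .
\]
Replace the coefficients by their absolute values and set $x=1/\lambda$. Using $\binom ri\lambda^{-i}\le t^i/i!$ and $(1-1/\lambda)^{-\lambda}\le(4/3)^4$, we get
\begin{equation}\label{eq:tail}
\sum_{s>\sigma}|\psi_s|\lambda^{\sigma-s}\le\Bigl(\frac43\Bigr)^{4t}\sum_{i>4t}\frac{t^i}{i!}\le\Bigl(\frac43\Bigr)^{4t}\frac{\mathrm e^{4t}}{4^{4t+1}}=\frac14\Bigl(\frac{\mathrm e^4}{81}\Bigr)^t\le\frac14\Bigl(\frac34\Bigr)^t .
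\end{equation}
In particular, $g_s\ge\frac34\lambda^{s-\sigma}>0$ for $s\ge\sigma$.

For $w\ge0$ put $b_w=\sum_u\binom ru\psi_{w+u+1}$. This is the coefficient of $x^{w+r+1}$ in $x^\sigma\chi(x)$. Hence $b_0=\binom r{4t}$ and $b_w=0$ for $w\ge1$. By Vandermonde's identity, \eqref{eq:params} becomes
\[
\eps=\sum_w\binom{k-1}wb_w=b_0,\qquad k\alpha-B=t\sum_w\binom kwb_w=tb_0 .
\]
Thus $B=C_1$. Moreover, $\beta$ is the coefficient of $x^{k+4t-2}$ in $\chi(x)(1+x)^{k-1}/(1-\lambda x)$. The identity $\binom ri\binom{r-i}{4t-i}=\binom r{4t}\binom{4t}i$ shows that $\chi(x)\le b_0(1+x)^{4t}$ coefficientwise. So $\beta\le b_0[k+4t-1]_q$ by \eqref{eq:qint}, as required.

\textit{Step 2: a counting inequality.} Fix $w$ with $0\le w\le k$. For $0\le u\le r$ put
\[
N_u=r\binom rug_{w+u},\qquad R_u=t\binom rug_{w+u+1},\qquad K_u=\min(t,r-u+1)\binom r{u-1}g_{w+u},
\]
and set $R_{-1}=N_{r+1}=K_{r+1}=0$. These will count columns, rows and ``kept'' columns of a matrix. Note that $K_u\le\min(N_u,R_{u-1})$. We claim that
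\begin{equation}\label{eq:hall}
K_v+\sum_{u=v}^r(R_u-N_u)\ge0\qquad(0\le v\le r).
\end{equation}

If $v\le r-t+1$, then $K_v=R_{v-1}$, and the left side is the sum over $v\le u\le r+1$ of
\[
R_{u-1}-N_u=\Bigl(t\binom r{u-1}-r\binom ru\Bigr)g_{w+u}.
\]
These terms are nonpositive up to some index and nonnegative afterwards. Their sum over $0\le u\le r+1$ is $tb_w\ge0$. Hence every tail sum is nonnegative.

If $v\ge r-t+2$, put $\mu_u=\binom ru\lambda^{w+u-\sigma}$. Since $v>3r/4$ and $v\ge\sigma$, we have $K_v=v\binom rvg_{w+v}\ge\frac9{16}r\mu_v$. For $v\le u<r$ we have $\mu_{u+1}/\mu_u=\lambda(r-u)/(u+1)\le r/(r-t)\le4/3$. So \eqref{eq:tail} gives
\[
\sum_{u=v}^r|R_u-N_u|=r\sum_{u=v}^r\mu_u|\psi_{w+u+1}|\lambda^{\sigma-w-u-1}\le\tfrac14r\mu_v .
\]
This proves \eqref{eq:hall}.

Inequality \eqref{eq:hall} says that $\sum_{u=v}^r(N_u-K_u)\le\sum_{u=v}^r(R_u-K_{u+1})$. Working down from $u=r$, we can therefore distribute each amount $N_u-K_u$ over the indices $v\ge u$ without exceeding the capacities $R_v-K_{v+1}$. That is, there are rational $\theta_{uv}\ge0$ with $\sum_{v=u}^r\theta_{uv}=1$ and
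\begin{equation}\label{eq:plan}
K_{v+1}+\sum_{u\le v}\theta_{uv}(N_u-K_u)\le R_v\qquad(0\le v\le r).
\end{equation}
Now multiply $g_0,\dots,g_{d+1}$ by one positive integer, so divisible that all dimensions and counts below are integers for every $w$. This affects neither \eqref{eq:plan} nor the ratios of $\alpha$, $\beta$ and $B$.

\textit{Step 3: reduction to a block matrix.} Work over the algebraic closure of a finite field. For each $J$, injectivity in \eqref{eq:inj} is a Zariski open condition on $\Gamma$. Finitely many nonempty open sets have a common point, and its coordinates lie in a finite subfield together with the $x_i$. So it suffices to treat one set $J$, and we may prescribe $\Gamma$ freely on the spaces $\pi_JP_r\otimes G_s$.

Choose distinct points $\xi_1,\dots,\xi_{c-1}$, and let $L_1,\dots,L_{c-1}$ be their Lagrange basis of $P_{c-1}$. The polynomials $\pi_JL_i$ are independent modulo $P_{t-1}$, because $\deg\pi_J=k>t$. Extend them to a basis of $P_{d+t-1}/P_{t-1}$, and let $e_1,\dots,e_d$ be the dual basis of $E$. Let $f_1,\dots,f_r$ be the Lagrange basis of $P_r$ at $\xi_1,\dots,\xi_r$. For $a<t$,
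\begin{equation}\label{eq:lagrange}
x^a\pi_Jf_j=\xi_j^a\,\pi_JL_j+(\text{a combination of the }\pi_JL_i\text{ with }i>r).
\end{equation}
Write $V=\{1,\dots,r\}$, $h_j=(1,\xi_j,\dots,\xi_j^{t-1})$ and $e_Q=\bigwedge_{i\in Q}e_i$. We consider only maps of the form
\[
\Gamma(\pi_Jf_j\otimes z)=\sum_{Q\subseteq V}y_{j,z,Q}\otimes e_Q,\qquad z\in G_s,\quad y_{j,z,Q}\in\F^t\otimes G_{s+|Q|+1},
\]
where terms with $s+|Q|>d$ are omitted.

Write the basic forms as $e_X\wedge e_{X'}$, with $X\subseteq V$ and $X'\cap V=\emptyset$. Contraction by the last term of \eqref{eq:lagrange} lowers $|X'|$. All other terms of $\Theta$ preserve $X'$. So $\Theta$ is block triangular, and it is injective if its diagonal blocks are injective. The diagonal block of $X'$ depends only on $w=|X'|\le k$, and we call it $\Theta_w$. By openness again, we may choose $\Gamma$ separately for each $w$.

The columns of $\Theta_w$ are the triples $(j,z,X)$, where $j\in V$, $X\subseteq V$, and $z$ runs over a basis of $G_{w+|X|}$ that may depend on $j$. Its rows form groups indexed by the sets $Y\subseteq V$, and group $Y$ is a copy of $\F^t\otimes G_{w+|Y|+1}$. Column $(j,z,X)$ has the entry $\pm h_j\otimes z$ in group $X\setminus j$ if $j\in X$. It has the entry $\pm y_{j,z,Q}$ in group $X\cup Q$ for each $Q$ disjoint from $X$. There are $N_u$ columns with $|X|=u$, and $R_v$ rows with $|Y|=v$.

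\textit{Step 4: choice of $\Gamma$ for a fixed $w$.} For $1\le u\le r$, put $\nu=r-u+1$. Choose subspaces $G_{j,u}\subseteq G_{w+u}$, $j\in V$, of dimension $\min(1,t/\nu)g_{w+u}$, such that any $\nu$ of the spaces $h_j\otimes G_{j,u}$ are independent. For $\nu\le t$ this holds because any $t$ of the $h_j$ are independent. For $\nu>t$ and one given set of $\nu$ indices, split a basis of $G_{w+u}$ into $\nu$ equal parts arranged in a cycle, and give each index a different arc of $t$ consecutive parts. Every part is then used by exactly $t$ indices, so the spaces are independent. A generic choice therefore works for all sets of $\nu$ indices at once. Put $G_{j,0}=0$.

For each $j$ and $u$, extend a basis of $G_{j,u}$ (the \textit{inner} vectors) to a basis of $G_{w+u}$ by \textit{outer} vectors. Give each basis vector a label $(v,\rho)$, where $u\le v\le r$ and $\rho$ is a permutation of $V$. Among the inner vectors, and also among the outer ones, use the label $(v,\rho)$ on a fraction $\theta_{uv}/r!$. For a vector $z$ with this label, put
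\[
y_{j,z,Q}=\tau^{\kappa+\sum_{i\in Q}\rho(i)}\,\hat y_{j,z,Q}\quad\text{if }|Q|=v-u,\qquad y_{j,z,Q}=0\quad\text{otherwise}.
\]
Here $\tau$ is an indeterminate, the $\hat y_{j,z,Q}$ are free vectors, and $\kappa=1$ for inner $z$ while $\kappa=-r^2-1$ for outer $z$. So the exponent is positive for inner vectors and negative for outer ones.

Divide every column by its lowest power of $\tau$, and set $\tau=0$. Each column is then supported in a single group. If $z$ is inner and $j\in X$, the column is \textit{kept}: it becomes $\pm h_j\otimes z$ in group $X\setminus j$. There are $K_u$ kept columns with $|X|=u$. Every other column becomes $\pm\hat y_{j,z,Q}$ in group $X\cup Q$, where $Q$ consists of the $v-u$ elements of $V\setminus X$ with the smallest values of $\rho$.

All permutations are used equally often, so the number of columns in group $Y$ depends only on $v=|Y|$. The total over the groups of that size is the left side of \eqref{eq:plan}. Hence no group has more columns than rows. The kept columns of group $Y$ are bases of the $r-v$ spaces $h_j\otimes G_{j,v+1}$, $j\in V\setminus Y$, and so they are independent. Its other columns are distinct free vectors. A generic choice of the free vectors thus makes the columns of every group independent.

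Some maximal minor of the rescaled matrix is therefore a polynomial in $\tau$ that does not vanish at $0$. At a nonzero value of $\tau$ that is not one of its roots, $\Theta_w$ is injective. This proves \eqref{eq:inj}, and Lemma \ref{lem:code} supplies the code.
\end{proof}

\subsection{The Attainable Part of the Tradeoff}
\begin{proof}[Proof of Theorem \ref{thm:main}]
The attainable points with $B=C_1$ form a closed convex set. By Lemma \ref{lem:curve}, they lie on the cut-set curve and have $\eps\ge0$. By Theorem \ref{thm:simple}, they include the point with $\eps=0$. So they are the points with $B=C_1$ and $0\le\eps/\beta\le1/\ell$, for some $\ell$.

Theorem \ref{thm:first} gives $\ell\ge[k-t]_q$. Theorem \ref{thm:simple} gives $\ell\le[d-1]_q$, and Theorem \ref{thm:many} gives $\ell\le[k+4t-1]_q$ when $d>k+4t$. A point of the curve is determined by the ratio $\alpha/\beta=q+\eps/\beta$, so these are exactly the points in (i).

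By Lemma \ref{lem:curve}, any other attainable point of the curve has $B=C_j$ with $j\ge2$. It satisfies (ii) by Theorem \ref{thm:other}. Conversely, the point in (ii) is attained by the codes \eqref{eq:mbcr}.
\end{proof}

\begin{example}
Take $(n,k,d,t)=(14,7,10,3)$, one of the examples of \cite{zhang}. Here $q=2$, and the curve covers $2\le\alpha/\beta\le6$. Theorem \ref{thm:simple} gives the point $(\alpha,\beta,B)=(1023,511,7158)$ on it, and $15\le\ell\le511$. Beyond $\alpha/\beta=2+1/15$, the only attainable point of the curve is the MBCR point, at $\alpha/\beta=11/3$.
\end{example}

\section{Expansion Beyond the Cut-set Curve}\label{sec:expansion}
\subsection{The Storage-bandwidth Tradeoff Under Exact Repair}
Let $B^*(\alpha,\beta)$ be the supremum of the $B$ with $(\alpha/B,\beta/B)\in\R$. For $\alpha\le q\beta$, the minimal storage code gives $B^*=k\alpha$. In the remaining range we compare the codes of Theorem \ref{thm:simple} with Lemma \ref{lem:tian}.

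\begin{theorem}\label{thm:whole}
Let $2\le t<k\le d\le n-t$ and $\alpha\ge q\beta>0$. Then
\[
\Bigl(1-\frac{2t\alpha}{d\beta}\Bigr)\frac{t\alpha^2}\beta\le(d+t)\alpha-B^*(\alpha,\beta)\le\frac{t\alpha^2}\beta .
\]
\end{theorem}

\begin{proof}
Since $\binom{d-1}s=(1-s/d)\binom ds$, code $\sigma$ of Theorem \ref{thm:simple} satisfies
\[
\frac\beta\alpha\le1-\frac\sigma d,\qquad\eps\ge0,\qquad k\alpha-B=\frac{t\eps}{1-(\sigma-1)/d}.
\]
Its ratio $\beta/\alpha$ is $1/q$ for $\sigma=0$ and $0$ for $\sigma=d$. The given pair $(\alpha,\beta)$ is therefore a nonnegative combination of the pairs of two consecutive codes $\sigma$ and $\sigma+1$. It has $\beta/\alpha\le1-\sigma/d$, and space sharing gives
\[
k\alpha-B^*\le\frac{t\eps}{1-\sigma/d}\le\frac{t\eps\alpha}\beta=\frac{t\alpha^2}\beta-c\alpha .
\]
This remains valid if the formula for $B$ is negative for one of the codes, since that formula is a lower bound on the file size. As $k+c=d+t$, the right inequality follows.

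For the left one, keep $d+t$ nodes of any exact code, and divide them into $N=\lceil(d+t)/t\rceil$ groups of at most $t$ nodes. Any $N-1$ groups determine the file. A group is repaired by repairing a $t$-set that contains it, and every other group then sends at most $t\beta$. After space sharing over the cyclic shifts of the groups, Lemma \ref{lem:tian} applies with $N\alpha'=(d+t)\alpha$ and $\beta'=t\beta$. Put $y=(N-1)\beta'/\alpha'$. We claim that
\[
N\alpha'-B\ge\frac{N\alpha'}{1+y}.
\]
For $y>N-1$, this follows from $B\le(N-1)\alpha'$. Otherwise take $l=\lceil y\rceil$. The lemma gives $N\alpha'-B\ge N\alpha'(2l-y)/(l(l+1))$, and
\[
(2l-y)(1+y)-l(l+1)=(l-y)(y-l+1)\ge0 .
\]
This proves the claim. Since $(N-1)t<d+t$, we have $y\le N\beta/\alpha\le(d+2t)\beta/(t\alpha)$. Hence
\[
(d+t)\alpha-B\ge\frac{t\alpha^2}\beta\cdot\frac{(d+t)\beta}{(d+t)\beta+t(\alpha+\beta)} .
\]
This inequality passes to the closure $\R$. For $\beta\le\alpha$, its last factor is at least $1-2t\alpha/(d\beta)$.
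\end{proof}

For fixed $t$, $d-k$, $\alpha$ and $\beta$ with $\alpha\ge q\beta$, the least redundancy thus tends to $t\alpha^2/\beta$ as $k\to\infty$, uniformly in $n$. For comparison, let $d=k$ and let $\alpha/\beta$ be an integer. For large $k$, the cut-set bound requires only $t\alpha(\alpha+\beta)/(2\beta)$. It underestimates the limit by the factor $2\alpha/(\alpha+\beta)$.

\subsection{Upgrade From $(n,k)$ to $(n+t,k)$}
Zhang \textit{et al.} \cite{zhang} also proposed using functional repair to add nodes. The codes of Theorem \ref{thm:simple} allow this while keeping exact repair. Their map $\Theta$ does not depend on the evaluation points, and \eqref{eq:inj} was proved for any $k$ distinct points. Hence $T$ in Lemma \ref{lem:code} may consist of unused field elements, or of a mixture of unused elements and failed nodes. As long as the field has unused elements, $t$ nodes can be added by downloading $\beta$ from each of any $d$ existing nodes. No stored data change, and the enlarged system has the same $\alpha$, $\beta$ and $B$.

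\section{Conclusion}\label{sec:conclusion}
For $2\le t<k$, exact concurrent repair meets the cut-set curve in an interval of positive length at the minimal storage end, at the MBCR point when $k\equiv1\pmod t$, and nowhere else. We have placed the threshold $\ell$ of that interval between $[k-t]_q$ and $[\min(d,k+4t)-1]_q$. For $\alpha\ge q\beta$, we have also found the least redundancy up to a relative error of $2t\alpha/(d\beta)$. The exact value of $\ell$, and whether it depends on $n$, remain open. The codes of Theorem \ref{thm:many} rely on generic coefficients and large node sizes, and an explicit version would be of interest.

\begin{thebibliography}{99}
\bibitem{dimakis} A. G. Dimakis, P. B. Godfrey, Y. Wu, M. J. Wainwright, and K. Ramchandran, ``Network coding for distributed storage systems,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, no. 9, 2010.
\bibitem{kermarrec} A.-M. Kermarrec, N. Le Scouarnec, and G. Straub, ``Repairing multiple failures with coordinated and adaptive regenerating codes,'' in \emph{Proc. NetCod}, 2011.
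\bibitem{shumhu} K. W. Shum and Y. Hu, ``Cooperative regenerating codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, no. 11, 2013.
\bibitem{core} R. Li, J. Lin, and P. P. C. Lee, ``CORE: Augmenting regenerating-coding-based recovery for single and concurrent failures in distributed storage systems,'' arXiv:1302.3344.
\bibitem{zhang} H. Zhang, H. Li, H. Hou, K. W. Shum, and S.-Y. R. Li, ``Concurrent regenerating codes and scalable application in network storage,'' arXiv:1604.06567.
\bibitem{rawat} A. S. Rawat, O. O. Koyluoglu, and S. Vishwanath, ``Centralized repair of multiple node failures with applications to communication efficient secret sharing,'' arXiv:1603.04822.
\bibitem{zw} M. Zorgui and Z. Wang, ``Centralized multi-node repair regenerating codes,'' arXiv:1706.05431.
\bibitem{cadambe} V. R. Cadambe, S. A. Jafar, H. Maleki, K. Ramchandran, and C. Suh, ``Asymptotic interference alignment for optimal repair of MDS codes in distributed storage,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, no. 5, 2013.
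\bibitem{yebarg} M. Ye and A. Barg, ``Explicit constructions of high-rate MDS array codes with optimal repair bandwidth,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, no. 4, 2017.
\bibitem{zwregion} M. Zorgui and Z. Wang, ``On the achievability region of regenerating codes for multiple erasures,'' arXiv:1802.00104.
\bibitem{shah} N. B. Shah, K. V. Rashmi, P. V. Kumar, and K. Ramchandran, ``Distributed storage codes with repair-by-transfer and nonachievability of interior points on the storage-bandwidth tradeoff,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, no. 3, 2012.
\bibitem{tian433} C. Tian, ``Characterizing the rate region of the $(4,3,3)$ exact-repair regenerating codes,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 32, no. 5, 2014.
\bibitem{determinant} M. Elyasi and S. Mohajer, ``Determinant coding: A novel framework for exact-repair regenerating codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, no. 12, 2016.
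\bibitem{cascade} M. Elyasi and S. Mohajer, ``Cascade codes for distributed storage systems,'' arXiv:1901.00911.
\bibitem{moulin} I. Duursma, X. Li, and H.-P. Wang, ``Multilinear algebra for distributed storage,'' arXiv:2006.08911.
\bibitem{tianlinear} C. Tian, ``Exact storage--repair-bandwidth tradeoff for linear exact-repair regenerating codes,'' arXiv:2612.41270.
\bibitem{mohajer} S. Mohajer, ``Information-theoretic optimality of cascade codes for $k=4$,'' arXiv:2612.31956.
\bibitem{tiandk} C. Tian, ``Exact storage--repair-bandwidth tradeoff for $(n,k,d=k)$ exact-repair regenerating codes,'' arXiv:2611.40189.
\bibitem{wangzhang} A. Wang and Z. Zhang, ``Exact cooperative regenerating codes with minimum-repair-bandwidth for distributed storage,'' in \emph{Proc. IEEE INFOCOM}, 2013.
\bibitem{zwouter} M. Zorgui and Z. Wang, ``An outer bound for linear multi-node exact repair regenerating codes,'' available at \texttt{faculty.sites.uci.edu/zhiying}.
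\bibitem{detmulti} M. Elyasi and S. Mohajer, ``Determinant codes with helper-independent repair for single and multiple failures,'' arXiv:1812.01142.
\bibitem{zhangyeung} Z. Zhang and R. W. Yeung, ``On characterization of entropy function via information inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol. 44, no. 4, 1998.
\end{thebibliography}
\end{document}
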